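\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\supp}{\mathsf{supp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Multinomial Channel: Exact Capacity and Capacity-Achieving Designs for Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multinomial channel returns $n\ge2$ independent samples from an input probability vector on $k$ symbols. Its capacity is the average minimax redundancy of memoryless sources, and $k=2$ is the binomial channel. Let $n_c(k)=4\sqrt{k/\e}/\log k$. For every $\epsilon>0$ and all large $k$, this paper determines the capacity and all capacity-achieving distributions when $n\le(1-\epsilon)n_c(k)$.

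The first part treats the optimal inputs. In this range every mass point is uniform on a subset of the alphabet, and at most two subset sizes occur. For fixed $n$, only one size occurs for all $k$ outside a set of logarithmic density zero. The optimal inputs are then exactly the weighted combinatorial $n$-designs, and the resulting lower bound on the support size is attained precisely by Steiner systems. Unlike in the binomial case, the optimal input is not unique. Uniqueness also fails whenever $k\ge10^{12}n$, and for $n=2$ it fails if and only if $k\ge131$.

The second part treats the capacity. In the range above it is the maximum of an explicit function of one real variable. The threshold is sharp: for large $k$ and $n\ge(1+\epsilon)n_c(k)$, no input built from uniform distributions on subsets is optimal. The formula nevertheless remains within $10^{-38}$ nats per sample of the capacity whenever $k\ge18000(n-1)$.
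\end{abstract}

\section{Introduction}

The input of the multinomial channel is a point $X$ of the simplex $\cX_k$ of probability vectors on $\{1,\dots,k\}$. The output $Y=(Y_1,\dots,Y_n)$ consists of $n$ independent samples from $X$:
\begin{equation}
P_{Y|X}(y|x)=\prod_{t=1}^n x_{y_t}.
\end{equation}
The histogram of $Y$ is a sufficient statistic with a multinomial law, so it may equally be taken as the output. Our subject is the capacity
\begin{equation}
C(n,k)=\max_{P_X:\,X\in\cX_k}I(X;Y),
\end{equation}
together with the distributions $P_{X^\star}$ that achieve it. Since $C(1,k)=\log k$, we assume throughout that $n,k\ge2$.

\subsection{Literature Review}

For $k=2$, Zieder, Favano, Barletta and Dytso \cite{ZFBD} proved that $P_{X^\star}$ is finitely supported, unique and symmetric, and that both endpoints are mass points; see \cite{FBZBD} for later developments. They also computed the capacity for $n\le3$. In these solved cases the success probability takes only the values $0$, $\frac12$ and $1$, so every mass point is the uniform distribution on a subset of the alphabet. We ask for which $(n,k)$ the channel is solved by inputs of this kind, and which of the properties found in \cite{ZFBD} persist when $k>2$.

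For general $k$ the channel models composite DNA storage, and an algorithm for optimizing the input is given in \cite{KYW}. The capacity equals the average minimax redundancy of memoryless sources, and Xie and Barron \cite{XB} determined it up to $o(1)$ for fixed $k$ and $n\to\infty$. Bounds valid for all $(n,k)$ were given by Tang \cite{Tang} and sharpened by Baniasadi, Favano, Barletta and Dytso \cite{BFBD}, who pose the problem of characterizing the capacity when $n$ and $k$ grow together. When $k\gg n$, the lower bound of \cite{BFBD} is $O(n)$, while the best upper bound there is about $n\log(k/n)$. That upper bound is the worst-case redundancy, whose large-alphabet asymptotics are known \cite{OS,SW}. We know of no earlier exact evaluation of $C(n,k)$ on a range in which $n$ is unbounded.

The closest work is that of Sokolovskii et al.\ \cite{SACZH} on combinatorial DNA storage. They restrict the input to uniform distributions on subsets of one prescribed size and compute the capacity of the resulting coupon collector channel. We determine when subset inputs are optimal among \emph{all} inputs.

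Several ideas used below have precedents. Harremo\"es and Tops{\o}e \cite{HT} showed that uniform distributions are extremal in the trade-off between entropy and collision probability, which is essentially the case $n=2$ of Lemma~\ref{lem:pair}. On--off inputs, the Poisson analogue of subsets, are asymptotically optimal at low power \cite{WW}. Adding components of small weight to an output law, in order to cover exceptional inputs, is a device of \cite{XB}. Block designs have been used in place of the family of all subsets in private estimation \cite{PNL}.

\subsection{Outline and Contributions}

Sec.~\ref{sec:prelim} recalls the KKT conditions, defines an explicit function $F$ of one real variable, and gives three lemmas on the information density.

Sec.~\ref{sec:inputs} is about optimal inputs. Sec.~\ref{sec:discrete} shows that they are finitely supported for all $(n,k)$. Sec.~\ref{sec:location} finds all of them under the explicit conditions \eqref{eq:H1} and \eqref{eq:H2}, which ask that $k$ be at least of order $n^2\log^2n$. Sec.~\ref{sec:designs} identifies them with designs when a single subset size occurs. Sec.~\ref{sec:unique} shows that symmetry and uniqueness fail under \eqref{eq:H1} and \eqref{eq:H2}, and also whenever $k\ge10^{12}n$.

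Sec.~\ref{sec:capacity} is about the capacity. Sec.~\ref{sec:small} treats $n\le3$ for every $k$, with a closed form for $n=2$. Sec.~\ref{sec:large} shows that $C(n,k)=\max F$ under \eqref{eq:H1} and \eqref{eq:H2}, and bounds the difference for all $k\ge18000(n-1)$. Sec.~\ref{sec:threshold} shows that, as $k\to\infty$, equality has a sharp threshold at $n=4\sqrt{k/\e}/\log k$.

For small alphabets and $n\ge4$ we prove only finiteness of the support. In particular, uniqueness for $k=3,4$ is not settled here.

\subsection{Notation}

Logarithms are natural. We write $\nu=n-1$, $[k]=\{1,\dots,k\}$ and $(m)_j=m(m-1)\cdots(m-j+1)$. The Stirling numbers of the second kind are ${n\brace j}$, and $\Delta g(j)=g(j+1)-g(j)$. The entropy of a probability vector $x$ is $H(x)$.

The uniform distribution on a nonempty finite set $B$ is $u_B$. We call it a \emph{flat} vector of \emph{size} $|B|$. An input distribution is \emph{flat} if it is supported on flat vectors.

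The number of distinct symbols in $y$ is $J(y)$, and $J=J(Y)$. Expectation over $n$ samples from $x$ is $\E_x$. For an integer $m$, the symbols $\E_m$ and $\bbP_m$ refer to $x=u_{[m]}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{KKT Conditions}

For a positive function $R$ on $[k]^n$, not necessarily normalized, let
\begin{equation}
i(x;R)=\E_x\left[\log\frac{P_{Y|X}(Y|x)}{R(Y)}\right].
\end{equation}
The following facts are standard \cite{Kem,Wit}.

\begin{lemma}\label{lem:KKT}
An input with output law $P_Y$ achieves capacity if and only if $i(x;P_Y)\le I(X;Y)$ for all $x\in\cX_k$. All such inputs have the same output law $Q^\star$, which is positive. An input achieves capacity if and only if it induces $Q^\star$ and is supported in
\begin{equation}
\cA=\{x\in\cX_k:\ i(x;Q^\star)=C(n,k)\}.
\end{equation}
Some capacity-achieving input has at most $\binom{n+k-1}{n}$ mass points. Finally, for every positive $R$,
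\begin{equation}\label{eq:dual}
C(n,k)\le\sup_{x\in\cX_k}i(x;R)+\log\sum_yR(y).
\end{equation}
\end{lemma}

\subsection{Flat Inputs}

Let $\pi$ be a pmf on $[k]$. Draw a size from $\pi$, draw a uniformly random set $B\subseteq[k]$ of that size, and put $X=u_B$. Call this input $P_\pi$. Its output law is $Q_\pi(y)=q_{J(y)}$, where
\begin{equation}\label{eq:q}
q_j=\sum_m\pi_m\,m^{-n}\frac{(m)_j}{(k)_j},\qquad 1\le j\le\min(n,k).
\end{equation}
There are ${n\brace j}(k)_j$ sequences with $J(y)=j$, so its mutual information is
\begin{equation}\label{eq:Ipi}
I(\pi)=-\sum_{j}{n\brace j}(k)_j\,q_j\log q_j-n\sum_m\pi_m\log m .
\end{equation}
For real $\mu\in[1,k]$, let $\pi^\mu$ be the pmf on $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ with mean $\mu$, and define
\begin{equation}\label{eq:F}
F(\mu)=I(\pi^\mu),\qquad F^\star(n,k)=\max_{1\le\mu\le k}F(\mu).
\end{equation}
Clearly $F^\star(n,k)\le C(n,k)$. At an integer $m$,
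\begin{equation}\label{eq:Fm}
F(m)=\E_m\left[\log\frac{(k)_J}{(m)_J}\right],
\end{equation}
which is the coupon collector capacity of \cite[Thm.~1]{SACZH}.

Suppose that $n\le k$ and all $q_j$ are positive, and let $g(j)=-\log q_j$. Let $\bar m_j$ be the mean of $m$ under weights proportional to $\pi_mm^{-n}(m)_j$. Then \eqref{eq:q} gives
\begin{equation}\label{eq:incr}
\Delta g(j)=\log\frac{k-j}{\bar m_j-j}\ge\log\frac{k}{\bar m_j},\qquad 1\le j\le\nu.
\end{equation}

\begin{lemma}\label{lem:occ}
For $t\in[0,1]$,
\begin{equation}
nt\left(1-\frac{\nu t}{2}\right)\le1-(1-t)^n\le\frac{nt}{1+\nu t/2}.
\end{equation}
Consequently, for $m\in[k]$,
\begin{equation}\label{eq:EJ}
\E_m[J]\le\frac{n}{1+\nu/(2m)},\qquad F(m)\ge n\left(1-\frac{\nu}{2m}\right)\log\frac km .
\end{equation}
\end{lemma}
\begin{proof}
The lower bound is Bonferroni's inequality. For the upper bound let $\alpha=\frac1n\sum_{j=0}^{\nu}(1-t)^j$, so that $(1-t)^n=1-nt\alpha$. Convexity in $j$ gives $2\alpha\le1+(1-t)^\nu$. Multiplying by $1-t$ and rearranging,
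\[
\alpha\le\frac{2-t}{2+(n-2)t}\le\frac{2}{2+\nu t}.
\]
For \eqref{eq:EJ}, use $\E_m[J]=m(1-(1-1/m)^n)$ and $(k)_j/(m)_j\ge(k/m)^j$.
\end{proof}

\subsection{Properties of the Information Density}

For $g:[n]\to\mathbb R$ and a probability vector $x$ of any finite length, define
\begin{equation}
f_g(x)=-nH(x)+\E_x[g(J)],\qquad \phi_g(m)=f_g(u_{[m]}).
\end{equation}
If $g=-\log q$, then $f_g=i(\cdot;Q_\pi)$ on $\cX_k$. This function is neither concave nor convex in general. We locate its maximizers in three steps: small entries must be equal, large entries can be split with a gain, and $\phi_g$ is unimodal.

\begin{lemma}\label{lem:pair}
Let $x_a,x_b>0$ with $a\ne b$. Suppose that $x$ is a local maximizer of $f_g$ when only these two entries vary.
\begin{enumerate}
\item If $n\le3$, then $x_a=x_b$.
\item If $0<\Lambda\le\Delta g\le2\Lambda$ and $x_a+x_b\le2/\nu$, then $x_a=x_b\ge1/(2\Lambda\nu)$.
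\end{enumerate}
\end{lemma}
\begin{proof}
Write $x_a=p(1+v)$ and $x_b=p(1-v)$. Merge $a$ and $b$ into one symbol. Let $N$ be the number of its occurrences and $J'$ the number of distinct symbols in the merged sequence. The law of the merged sequence does not depend on $v$.

We have $J=J'+1$ if both $a$ and $b$ occur, and $J=J'$ otherwise. Given a merged sequence with $N=r\ge2$, both occur with probability $1-2^{-r}((1+v)^r+(1-v)^r)$. Expanding this and the entropy in powers of $v$, we get
\begin{equation}\label{eq:series}
f_g(x)=\text{const}+\sum_{l\ge1}\frac{2np-b_l}{2l(2l-1)}\,v^{2l},
\end{equation}
where
\[
b_l=4l(2l-1)\sum_{r=2}^n2^{-r}\binom r{2l}\E\big[\Delta g(J')\mathbf 1\{N=r\}\big].
\]
Note that $b_l=0$ for $2l>n$. Thus in case 1) only $b_1$ can be nonzero.

In case 2), $N$ is binomial with parameters $n$ and $2p$. Thinning it by $\frac12$ gives, for $2l\le n$,
\[
b_l=4l(2l-1)\Lambda_l\binom n{2l}p^{2l}(1-p)^{n-2l}\quad\text{with }\Lambda_l\in[\Lambda,2\Lambda].
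\]
If $2l+2\le n$, then $p/(1-p)\le1/(n-2)$, and hence
\[
\frac{b_{l+1}}{b_l}\le2\,\frac{(n-2l)(n-2l-1)}{2l(2l-1)(n-2)^2}<1 .
\]

In both cases there is therefore an $l_0\ge1$ such that the coefficients in \eqref{eq:series} are nonpositive for $l<l_0$ and positive for $l\ge l_0$. It follows that $v^{1-2l_0}\partial_vf_g$ is strictly increasing on $(0,1)$. So there is no local maximum with $0<|v|<1$, and $v=0$. A local maximum at $0$ requires $2np\le b_1$. In case 2), $b_1\le4\Lambda n\nu p^2$, which gives $p\ge1/(2\Lambda\nu)$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $\Delta g\ge\Lambda\ge8$, and define
\begin{equation}
\Gamma_\Lambda(w)=\frac{\Lambda w}{1+w}-1-\log(1+\Lambda w).
\end{equation}
Let $t>0$ be an entry of $x$, and put $w=\nu t/2$ and $r=\lceil\Lambda w\rceil$. Replacing $t$ by $r$ entries equal to $t/r$ changes $f_g$ by at least $nt\,\Gamma_\Lambda(w)$. Moreover, if $w_1\ge\frac12$ and $\Gamma_\Lambda(w_1)>0$, then $\Gamma_\Lambda>0$ on $[\frac12,w_1]$.
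\end{lemma}
\begin{proof}
Couple the two samples by refining the split symbol. Then $J$ cannot decrease. By Lemma~\ref{lem:occ}, the change in $f_g$ is at least
\[
-nt\log r+\Lambda\left[r\big(1-(1-t/r)^n\big)-\big(1-(1-t)^n\big)\right]
\ge nt\left[-\log r+\Lambda-\frac{\Lambda w}{r}-\frac{\Lambda}{1+w}\right].
\]
The first claim follows from $\Lambda w\le r\le1+\Lambda w$.

The derivative of $\Gamma_\Lambda$ has the sign of $w(\Lambda-2-w)$, so its minimum on an interval is at an endpoint. Also $\Gamma_\Lambda(\frac12)=\Lambda/3-1-\log(1+\Lambda/2)>0$ for $\Lambda\ge8$.
\end{proof}

\begin{lemma}\label{lem:size}
The function $\phi_g$ has a smooth extension to real $m\ge\nu$ with the following properties. Put $m_0=\nu\Lambda/2-\frac43(\nu-1)$.
\begin{enumerate}
\item If $\Delta g\ge0$, then $\phi_g(m)+n\log m$ is nondecreasing.
\item If $\Delta g\ge\Lambda\ge8$, then $\phi_g$ is strictly increasing on $[\nu,m_0]$.
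\item If in addition $\Delta g\le\Lambda+2$ and $|\Delta^2g|\le1/\nu$, there is $\hat m\in[m_0,\nu(\Lambda+2)/2]$ such that $\phi_g$ is strictly increasing on $[\nu,\hat m]$ and strictly decreasing on $[\hat m,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:size}.
\end{proof}

\section{Structure of the Capacity-Achieving Distributions}\label{sec:inputs}

\subsection{Discreteness}\label{sec:discrete}

One property of the binomial channel holds without restriction. The zero counting of \cite{ZFBD} is not available in higher dimension, and we use Ax's theorem \cite{Ax} instead. It states that if $r\ge1$ holomorphic germs $z_1,\dots,z_r$ in one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(z_1,\dots,z_r,\e^{z_1},\dots,\e^{z_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

\begin{prop}
For all $n$ and $k$ the set $\cA$ is finite. Hence every capacity-achieving input has finite support.
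\end{prop}
\begin{proof}
We have $i(x;Q^\star)=-nH(x)+G(x)$, where $G$ is a homogeneous polynomial of degree $n$. Let $x\in\cA$ have support $B$. Since $x$ is a maximizer, $n\log x_a+\partial_aG(x)$ has the same value for all $a\in B$. Averaging with weights $x_a$ shows that this value is $C(n,k)+\nu G(x)$. So $x$ lies in the analytic set
\[
V=\{x\in\mathbb C^B:\ x_a=\e^{G_a(x)}\text{ for all }a\in B\},
\]
where $G_a=(C(n,k)+\nu G-\partial_aG)/n$ is a polynomial.

Suppose that infinitely many points of $\cA$ have support $B$. They accumulate at a point of $V$, so $V$ contains a nonconstant holomorphic curve $x(\zeta)$. Put $z_a=G_a(x(\zeta))$. Choose a maximal subfamily, say $z_1,\dots,z_r$, that is linearly independent over $\mathbb Q$ modulo constants. Then $r\ge1$. Every $x_a=\e^{z_a}$ is algebraic over $\mathbb C(\e^{z_1},\dots,\e^{z_r})$. So is every $z_a$, being a polynomial in $x$. This contradicts Ax's theorem.
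\end{proof}

\subsection{Location of the Support Points}\label{sec:location}

We use two conditions on $(n,k)$. The first is
\begin{equation}\label{eq:H1}
k\ge18000(n-1). \tag{H1}
\end{equation}
Under \eqref{eq:H1}, define $L=L(n,k)$ by
\begin{equation}\label{eq:L}
(n-1)(L+4)\e^L=2k .
\end{equation}
Then $L>8$, because $12\e^8<36000$. The second condition is
\begin{equation}\label{eq:H2}
\frac{2n}{n+1}\,L\ge1+\log k. \tag{H2}
\end{equation}
For example, both hold for $k=2^{32}$ and $2\le n\le5000$.

The next proposition is the main step of the paper. It needs only \eqref{eq:H1}.

\begin{prop}\label{prop:key}
Assume \eqref{eq:H1}, and let $m_-=\lceil\nu L/4\rceil$ and $m_+=\lfloor\nu(L+4)/2\rfloor$. There are $\mu^\star\in[m_-,m_+]$ and a set $\cM\supseteq\{\lfloor\mu^\star\rfloor,\lceil\mu^\star\rceil\}$ of at most two consecutive integers with the following property.

Let $g=-\log q$ correspond to $\pi^{\mu^\star}$, and let $w_1>\frac12$ satisfy $\Gamma_L(w_1)>0$. Then every probability vector $x$ of finite length with $\max_ax_a\le2w_1/\nu$ satisfies
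\begin{equation}
f_g(x)\le F(\mu^\star),
\end{equation}
and equality implies that $x$ is flat with size in $\cM$. Moreover, $\mu^\star=\nu L/2+O(\nu)$.
\end{prop}
\begin{proof}
\emph{Step 1: increments.} Let $\mu\in[m_-,m_+]$, and let $g$ correspond to $\pi^\mu$. Since $m_->2\nu\ge n$, all $q_j$ are positive. By \eqref{eq:incr} and \eqref{eq:L},
\[
\e^L\le\frac{k}{m_+}\le\e^{\Delta g(j)}\le\frac{k}{m_--\nu}\le\frac{2(L+4)}{L-4}\,\e^L\le\e^{L+2}.
\]
The means $\bar m_j$ lie in $[\lfloor\mu\rfloor,\lceil\mu\rceil]$. They are nondecreasing in $j$, because passing from $j$ to $j+1$ multiplies the weights by the increasing factor $m-j$. Hence, for $j\le\nu-1$, both logarithms in
\[
\Delta^2g(j)=\log\frac{\bar m_j-j}{\bar m_{j+1}-j-1}-\log\frac{k-j}{k-j-1}
\]
lie in $[0,1/\nu]$. Thus all of Lemma~\ref{lem:size} applies with $\Lambda=L$. Its mode satisfies
\[
m_-\le m_0\le\hat m\le\nu(L+2)/2\le m_+ .
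\]

\emph{Step 2: the size.} Let $\mu^\star$ maximize $F$ on $[m_-,m_+]$, and from now on let $g$ correspond to $\mu^\star$. If $\mu^\star\in[m,m+1]\subseteq[m_-,m_+]$ with $m$ an integer, the derivative at $\mu^\star$ of the restriction of $F$ to this interval is
\[
\phi_g(m+1)-\phi_g(m).
\]
If $\mu^\star$ is not an integer, this derivative vanishes. If $\mu^\star=m$ is an integer, then $\phi_g(m\pm1)\le\phi_g(m)$. This follows from the one-sided derivative when $m\pm1\in[m_-,m_+]$, and from $\hat m\in[m_-,m_+]$ otherwise.

Let $\cM$ be the set of maximizers of $\phi_g$ over the integers $m\ge\nu$. By strict unimodality,
\[
\{\lfloor\mu^\star\rfloor,\lceil\mu^\star\rceil\}\subseteq\cM\subseteq\{\lfloor\hat m\rfloor,\lceil\hat m\rceil\}.
\]
This gives the estimate of $\mu^\star$. The maximum value is $\sum_m\pi^{\mu^\star}_m\phi_g(m)=F(\mu^\star)$.

\emph{Step 3: flatness.} Pad $x$ with zeros to a length $K>3L\nu+2$. Let $z$ be any maximizer of $f_g$ over the vectors in $\cX_K$ with entries at most $2w_1/\nu$.

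Entries in $(0,1/\nu]$ are strictly below this cap, so part 2) of Lemma~\ref{lem:pair} applies to any two of them. They are therefore all equal, and at most one nonzero entry of $z$ is below $1/(2L\nu)$. In particular, $z$ has at most $2L\nu+1$ nonzero entries.

Suppose that $z$ has an entry $t>1/\nu$. Then $\nu t/2\in(\frac12,w_1]$. The splitting of Lemma~\ref{lem:split} uses at most $L\nu/2$ further coordinates, respects the cap, and strictly increases $f_g$. This is impossible.

So $z$ is flat of size at least $\nu$, and $f_g(x)\le f_g(z)\le F(\mu^\star)$. If equality holds throughout, then $x$ is itself a maximizer, so it is flat with size in $\cM$.
\end{proof}

\begin{theorem}\label{thm:inputs}
Assume \eqref{eq:H1} and \eqref{eq:H2}. Then $F$ has a unique maximizer $\mu^\star$ on $[1,k]$, and $C(n,k)=F(\mu^\star)$. An input achieves capacity if and only if $X=u_B$ for a random set $B\subseteq[k]$ such that $|B|\in\{\lfloor\mu^\star\rfloor,\lceil\mu^\star\rceil\}$ and
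\begin{equation}\label{eq:design}
\E\big[|B|^{-n}\mathbf 1\{T\subseteq B\}\big]=q_{|T|}\qquad\text{for all }T\subseteq[k]\text{ with }1\le|T|\le n .
\end{equation}
Here $q$ is given by \eqref{eq:q} with $\pi=\pi^{\mu^\star}$.
\end{theorem}
\begin{proof}
By \eqref{eq:L}, $1+L\nu/2<k\e^{-L}$. Hence \eqref{eq:H2} gives
\[
\Gamma_L(\nu/2)>\frac{n-1}{n+1}L-1-\log k+L\ge0 .
\]
Apply Proposition~\ref{prop:key} with $w_1$ slightly larger than $\nu/2$. The cap then exceeds $1$, so $f_g\le F(\mu^\star)$ on all of $\cX_k$. By Lemma~\ref{lem:KKT}, the input $P_{\pi^{\mu^\star}}$ is optimal, $Q^\star(y)=q_{J(y)}$, and $\cA$ consists of flat vectors with sizes in $\cM$.

So every optimal input has the form $X=u_B$ with $|B|\in\cM$. The number $\bbP[Y_1=Y_2]=\E[1/|B|]$ is determined by $Q^\star$. Since $|\cM|\le2$, the law of $|B|$ must be $\pi^{\mu^\star}$. This also shows that $F$ has no other maximizer.

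Finally, \eqref{eq:design} says exactly that the output law is $Q^\star$, and all flat vectors of size $\lfloor\mu^\star\rfloor$ or $\lceil\mu^\star\rceil$ lie in $\cA$. Lemma~\ref{lem:KKT} completes the proof.
\end{proof}

In particular, under these conditions no vertex of the simplex is a mass point.

\subsection{Designs and the Cardinality of the Support}\label{sec:designs}

A \emph{weighted $n$-design} with block size $m\ge n$ is a random $m$-subset $B$ of $[k]$ such that $\bbP[T\subseteq B]=\binom mn/\binom kn$ for every $n$-set $T$. A \emph{Steiner system} $S(n,m,k)$ is a family of $m$-subsets of $[k]$, called blocks, such that every $n$-set lies in exactly one block.

\begin{corollary}\label{cor:designs}
In the setting of Theorem~\ref{thm:inputs}, suppose that $\mu^\star=m$ is an integer. Then the capacity-achieving inputs are exactly the laws of $u_B$, where $B$ is a weighted $n$-design with block size $m$. Each of them satisfies
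\begin{equation}\label{eq:card}
|\supp(P_{X^\star})|\ge\binom kn\Big/\binom mn ,
\end{equation}
with equality if and only if $B$ is uniform on the blocks of a Steiner system $S(n,m,k)$.
\end{corollary}
\begin{proof}
For $|T|=n$, \eqref{eq:design} is the design condition. The equations for smaller $T$ follow by summing over the $n$-sets that contain $T$.

Each block contains an $n$-set, so its probability is at most $\binom mn/\binom kn$. This gives \eqref{eq:card}. Equality holds if and only if every block in the support has exactly this probability, that is, if and only if every $n$-set lies in exactly one such block.
\end{proof}

The integer case is the typical one.

\begin{prop}
Fix $n$. Conditions \eqref{eq:H1} and \eqref{eq:H2} hold for all large $k$, and $\mu^\star\sim\frac{n-1}{2}\log k$. The sum of $1/k$ over those $k\le K$ for which $\mu^\star$ is not an integer is $O(\log\log K)$. So these $k$ have logarithmic density zero.
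\end{prop}
\begin{proof}
All constants may depend on $n$. The first two claims follow from $L\sim\log k$ and Proposition~\ref{prop:key}.

If $m<\mu^\star<m+1$, then $\phi_g(m)=\phi_g(m+1)$. This reads
\[
n\log\left(1+\frac1m\right)=\sum_{j=1}^{\nu}c_j\,\Delta g(j),\qquad c_j=\bbP_{m+1}[J>j]-\bbP_m[J>j].
\]
The $c_j$ do not depend on $k$, and they are nonnegative by part 1) of Lemma~\ref{lem:size}. By \eqref{eq:incr}, $\Delta g(j)=\log(k/m)+O(1/m)$. So $\log k$ lies within $O(1/m)$ of a number that depends only on $n$ and $m$. Since $k\ge m$, the sum of $1/k$ over all such $k$ is $O(1/m)$. Now sum over $m=O(\log K)$.
\end{proof}

\subsection{Failure of Symmetry and Uniqueness}\label{sec:unique}

Call an input \emph{symmetric} if it is invariant under permutations of $[k]$. Averaging over permutations shows that a symmetric optimal input always exists.

\begin{theorem}\label{thm:nonunique}
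In each of the following cases the capacity-achieving input is not unique, and some capacity-achieving input is not symmetric.
\begin{enumerate}
\item Conditions \eqref{eq:H1} and \eqref{eq:H2} hold. The optimal inputs then form a polytope of dimension at least $\binom k{\lfloor\mu^\star\rfloor}-\binom kn>0$.
\item $k\ge10^{12}n$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) The size $m=\lfloor\mu^\star\rfloor$ has positive probability and satisfies $n<m<k-n$. Consider the real vectors $(\delta_B)_{|B|=m}$ with $\sum_{B\supseteq T}\delta_B=0$ for every $n$-set $T$. They form a space of dimension at least $\binom km-\binom kn>0$. By summation, the same equations hold for all smaller $T$, including the empty set. So adding a small such vector to the symmetric optimal input gives a pmf that still satisfies \eqref{eq:design}. If the vector is nonzero, this pmf is not symmetric.

2) By Lemma~\ref{lem:KKT}, some optimal input has at most $\binom{n+k-1}{n}\le(3k/n)^n$ mass points. Suppose that it is symmetric, and let $x$ be a mass point.

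If a union of level sets of $a\mapsto x_a$ had size in $[2n-1,k-2n+1]$, the orbit of $x$ would have at least
\[
\binom k{2n-1}\ge\left(\frac{k}{2n}\right)^{3n/2}>\left(\frac{3k}{n}\right)^n
\]
elements. So no such union exists. Adding level sets one at a time, we find a level set of size at least $k-4\nu$, and therefore of size at least $k-2\nu$. Thus $x$ is constant outside a set $S(x)$ with $|S(x)|\le2\nu$.

Let $Y'$ be the histogram of the samples that fall in $S(X)$, and let $|Y'|$ be their number. Let $Y''$ consist of $n$ fresh uniform samples from $[k]\setminus S(X)$. Adding the first $n-|Y'|$ of these to $Y'$ simulates the histogram of $Y$. Therefore
\[
C(n,k)\le H(Y')+I(X;Y'')\le H(Y')+n\log\frac{k}{k-2\nu}.
\]

Let $J'$ be the number of nonzero entries of $Y'$. By concavity and Lemma~\ref{lem:occ},
\[
\E[J']\le2\nu\left(1-\left(1-\tfrac1{2\nu}\right)^n\right)\le0.8n .
\]
At most $\binom kj\binom nj$ values of $Y'$ have $J'=j$, and $\sum_j\binom kj\binom nj(n/k)^j\le(2\e)^n$. Gibbs' inequality gives $H(Y')\le\E[J']\log(k/n)+n\log(2\e)$. Hence
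\[
C(n,k)\le n\big(0.8\log(k/n)+1.7\big).
\]
On the other hand, \eqref{eq:EJ} gives $C(n,k)\ge F(10n)\ge n(0.95\log(k/n)-2.2)$. Together these imply $\log(k/n)\le26$, which contradicts $k\ge10^{12}n$.
\end{proof}

\section{Exact Capacity and Bounds on the Capacity}\label{sec:capacity}

\subsection{Two and Three Samples}\label{sec:small}

For $n\le3$ no condition on $k$ is needed.

\begin{prop}\label{prop:three}
For $n\le3$ and every $k$, all points of $\cA$ are flat, and $C(n,k)=\max_\pi I(\pi)$.
\end{prop}
\begin{proof}
Being unique, $Q^\star$ is invariant under permutations of the symbols. It is also invariant under permutations of the positions. For $n\le3$ it is therefore a function of $J(y)$, so $i(\cdot;Q^\star)=f_g$ for some $g$. Part 1) of Lemma~\ref{lem:pair} shows that its maximizers are flat. A symmetric optimal input thus has the form $P_\pi$.
\end{proof}

Let $\beta_m=(1+1/m)^{2m(m+1)}$. This sequence is increasing, with $\beta_1=16$, $\beta_2=129.74\ldots$ and $\beta_3=996.6\ldots$. Every $k\ge2$ falls in exactly one of the ranges below.

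\begin{theorem}\label{thm:two}
Let $n=2$. If $m\ge2$ and $(m-1)\beta_{m-1}\le k-1\le(m-1)\beta_m$, then $\mu^\star=m$ and
\begin{equation}
C(2,k)=\log\frac km+\left(1-\frac1m\right)\log\frac{k-1}{m-1}.
\end{equation}
If $m\ge1$ and $(m-1)\beta_m<k-1<m\beta_m$, then $m<\mu^\star<m+1$ and
\begin{equation}
C(2,k)=\log\frac{k(k-1+\beta_m)\,m^{2m}}{(m+1)^{2m+2}}.
\end{equation}
The conclusions of Theorem~\ref{thm:inputs} hold for every $k$, and those of Corollary~\ref{cor:designs} hold in the first range. The capacity-achieving input is unique if and only if $k\le130$.
\end{theorem}
\begin{proof}
Take $\pi=\pi^\mu$ with $\mu>1$, and let $\theta=\sum_r\pi_r/r$. Then $q_1=\theta/k$ and $q_2=(1-\theta)/(k)_2$. Put $\rho=q_1/q_2=(k-1)/(\theta^{-1}-1)$. For integers $r\ge1$,
\[
\phi_g(r)=-2\log r-\log q_2-\frac{\log\rho}{r},\qquad
\phi_g(r+1)-\phi_g(r)=\frac{\log(\rho/\beta_r)}{r(r+1)}.
\]
In the first range take $\mu=m$, so that $\beta_{m-1}\le\rho\le\beta_m$. In the second take the $\mu\in(m,m+1)$ for which $\rho=\beta_m$, so that $q_2^{-1}=k(k-1+\beta_m)$.

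In both cases $\phi_g$ has at most two maximizers, and they include the support of $\pi^\mu$. By Lemma~\ref{lem:pair}, all maximizers of $f_g$ on $\cX_k$ are flat. So $P_{\pi^\mu}$ is optimal and $C(2,k)=\phi_g(m)$, which gives both formulas. The remaining arguments for Theorem~\ref{thm:inputs} and Corollary~\ref{cor:designs} apply unchanged.

If $k\le130$, then $\mu^\star\le2$. The equations \eqref{eq:design} determine first the probabilities of the pairs and then those of the singletons. If $k\ge131$, the size $\lceil\mu^\star\rceil$ lies strictly between $2$ and $k-2$. The perturbation used for part 1) of Theorem~\ref{thm:nonunique} applies to this size.
\end{proof}

We note three special cases.
\begin{itemize}
\item For $k\le17$, $C(2,k)=\log\frac{k(k+15)}{16}$. At $k=2$ this is the value $\log\frac{17}8$ of \cite{ZFBD}.
\item For $261\le k\le1994$, $\mu^\star=3$. Steiner triple systems exist if and only if $k\equiv1,3\pmod6$ \cite{CD}. For these $k$ they are exactly the optimal inputs of smallest support.
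\item Denniston's arcs \cite{Den} give an $S(2,m,k)$ with $m=2^a$ and $k-1=(m-1)(2^b+1)$ for all $b>a\ge1$. Since $\beta_m/\beta_{m-1}\to\e^2$, every large $a$ admits such a $b$ with $\beta_{m-1}\le2^b+1\le\beta_m$. So \eqref{eq:card} is attained for infinitely many $k$. Along this sequence the smallest optimal support has size $(4+o(1))k^2/\log^2k$.
\end{itemize}

\subsection{Large Alphabets}\label{sec:large}

Without \eqref{eq:H2}, Proposition~\ref{prop:key} does not cover inputs with a very likely symbol. Such a symbol is repeated many times in the output. It can therefore be handled in \eqref{eq:dual} by a component of very small weight.

\begin{theorem}\label{thm:capacity}
Let $k\ge18000(n-1)$, and let $F^\star$ and $L$ be defined by \eqref{eq:F} and \eqref{eq:L}. Then
\begin{equation}\label{eq:main}
0\le C(n,k)-F^\star(n,k)\le2k\exp\left(-\frac{\e^L}{30}\right)<10^{-38}\,n .
\end{equation}
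If \eqref{eq:H2} also holds, then $C(n,k)=F^\star(n,k)$.
\end{theorem}
\begin{proof}
The last claim is part of Theorem~\ref{thm:inputs}. By \eqref{eq:L}, the error term equals $\nu(L+4)\e^L\exp(-\e^L/30)$. This decreases in $L\ge8$ and is below $10^{-38}\nu$ at $L=8$. It remains to prove the middle inequality.

Let $\mu^\star$ and $g=-\log q$ be as in Proposition~\ref{prop:key}, and let $\pi=\pi^{\mu^\star}$. Take $w_1=\e^{L-2}/L>50$. This choice is admissible, because
\[
\Gamma_L(w_1)=L-\frac{L}{1+w_1}-1-\log(1+\e^{L-2})\ge1-(L^2+1)\e^{2-L}>0 .
\]

\emph{The auxiliary measure.} Let $d$ range over the integer vectors of length $k$ whose entries are either $0$ or at least $2w_1$, and write $|d|=\sum_ad_a$. With $X\sim P_\pi$, define
\[
R_d(y)=\E\left[\prod_{t=1}^n\left(X_{y_t}+\frac{d_{y_t}}n\right)\right],\qquad R=\sum_d\e^{-(L/2-2)|d|}R_d .
\]
The total mass of $R_d$ is $(1+|d|/n)^n\le\e^{|d|}$. Since $L/2-3\ge L/8\ge1$ and $4\e^2<30$,
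\[
\log\sum_yR(y)\le k\sum_{z\ge2w_1}\e^{-(L/2-3)z}\le2k\,\e^{-Lw_1/4}\le2k\exp(-\e^L/30),
\]
where $z$ runs over integers. By \eqref{eq:dual}, it suffices to show that $i(x;R)\le F(\mu^\star)$ for every $x\in\cX_k$.

\emph{The information density.} Let $A=\{a:x_a>2w_1/\nu\}$. If $A$ is empty, the claim follows from $R\ge R_0=Q_\pi$ and Proposition~\ref{prop:key}.

Otherwise let $s=\sum_{a\in A}x_a$. Take $d_a=\lceil nx_a\rceil$ on $A$ and $d_a=0$ elsewhere. This $d$ is admissible, and $|d|\le2ns$. Put $m=\lfloor\mu^\star\rfloor$ and $r=\lfloor ms\rfloor$. Since $ms\ge Lw_1/2\ge1$, we have $ms/2\le r\le ms$.

Form $\tilde x$ from $x$ by replacing the symbols of $A$ with $r$ new symbols, each of probability $s/r\le8/(\nu L)\le1/\nu$. Proposition~\ref{prop:key} gives $f_g(\tilde x)\le F(\mu^\star)$.

Let $Y$ be a sample from $x$. Obtain a sample from $\tilde x$ by replacing each $Y_t\in A$ with an independent uniform new symbol. Let $N$ be the number of replacements. Let $J_0$ and $J_1$ be the numbers of distinct old and new symbols in the resulting sequence. Then
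\[
\frac{R_d(Y)}{\prod_{t:Y_t\in A}x_{Y_t}}\ge\sum_{l}\pi_l\,l^{N-n}\frac{(l)_{J_0}}{(k)_{J_0}}\ge m^N\e^{LJ_1}q_{J_0+J_1}.
\]
The second inequality uses $l\ge m$ and $(l-j)/(k-j)\le l/k\le\e^{-L}$ for $l$ in the support of $\pi$.

We have $\E[N]=ns$, and Lemma~\ref{lem:occ} gives $\E[J_1]\ge ns(1-4/L)$. Taking logarithms and expectations,
\[
i(x;R_d)\le f_g(\tilde x)-ns\log\frac{ms}{r}-L\,\E[J_1]\le F(\mu^\star)-(L-4)ns .
\]
Hence $i(x;R)\le(L/2-2)|d|+i(x;R_d)\le F(\mu^\star)$.
\end{proof}

When $n\le k/\log^2k$, the error term in \eqref{eq:main} decays faster than any power of $k$.

The result also identifies the minimax universal code, which is $Q^\star$. Suppose that \eqref{eq:H1} and \eqref{eq:H2} hold and that $\mu^\star=m$ is an integer. By \eqref{eq:q}, the code gives conditional probability $1/m$ to every symbol already seen, however often it has occurred. It spreads the remainder evenly over the unseen symbols.

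\subsection{The Threshold for Exactness}\label{sec:threshold}

Condition \eqref{eq:H2} is asymptotically necessary. Recall that
\begin{equation}
n_c(k)=\frac{4}{\sqrt\e}\,\frac{\sqrt k}{\log k}.
\end{equation}

\begin{theorem}\label{thm:threshold}
For every $\epsilon\in(0,1)$ there is a $k_0$ such that the following holds for all $k\ge k_0$.
\begin{enumerate}
\item If $2\le n\le(1-\epsilon)n_c(k)$, then \eqref{eq:H1} and \eqref{eq:H2} hold. So every capacity-achieving input is flat, and $C(n,k)=F^\star(n,k)$.
\item If $n\ge(1+\epsilon)n_c(k)$, then no flat input achieves capacity, whatever sizes it uses. So $C(n,k)>F^\star(n,k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In part 1), condition \eqref{eq:H1} is clear. If $n\le k^{1/5}$, then $L\ge(\frac45-o(1))\log k$, and \eqref{eq:H2} follows from $2n/(n+1)\ge\frac43$. Otherwise put
\[
L_0=\frac{n+1}{2n}(1+\log k)=\frac12(1+\log k)+o(1).
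\]
Then $\nu(L_0+4)\e^{L_0}\le(1-\epsilon+o(1))\,2k$. So $L>L_0$ for large $k$, which gives \eqref{eq:H2}.

Part 2) is proved in Appendix~\ref{app:converse}.
\end{proof}

\begin{appendices}

\section{Dependence on the Subset Size}\label{app:size}

We prove Lemma~\ref{lem:size}. Put $\tau=1/m$. Under $u_{[m]}$, the number $J_t$ of distinct symbols among the first $t$ samples is a Markov chain with $J_1=1$. It stays at $j$ with probability $\tau j$ and otherwise moves to $j+1$. Up to time $n$, this chain is defined for every real $\tau\in(0,1/\nu]$.

For $t\le\nu$, define two operators from functions on $[t+1]$ to functions on $[t]$:
\[
(\sfT v)(j)=v(j+1)-\tau j\,\Delta v(j),\qquad(\sfD v)(j)=-j\,\Delta v(j).
\]
Then $\sfT$ is the transition operator and $\sfD=\partial_\tau\sfT$. Let
\[
h(\tau)=\E[g(J_n)]=(\sfT^\nu g)(1),\qquad\psi(\tau)=n\log\tau+h(\tau).
\]
The extension is $\phi_g(m)=\psi(1/m)$. Direct computation gives
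\begin{align}
\Delta(\sfT v)(j)&=(1-\tau(j+1))\,\Delta v(j+1)+\tau j\,\Delta v(j),\label{eq:T1}\\
\Delta^2(\sfT v)(j)&=(1-\tau(j+2))\,\Delta^2v(j+1)+\tau j\,\Delta^2v(j),\label{eq:T2}\\
\Delta(\sfD v)(j)&=-\Delta v(j+1)-j\,\Delta^2v(j).\label{eq:D1}
\end{align}
Wherever the left sides are defined, the coefficients in \eqref{eq:T1} and \eqref{eq:T2} are nonnegative and sum to at most one. So $\sfT$ preserves monotonicity and does not increase the supremum norm of $v$, $\Delta v$ or $\Delta^2v$.

\subsection{First Derivative}

We have $h'=\sum_{t=1}^\nu(\sfT^{t-1}\sfD\sfT^{\nu-t}g)(1)$. This is nonpositive when $g$ is nondecreasing, which proves part 1).

Next, $\E[J_n]=\sum_{t=0}^\nu(1-\tau)^t$. Its derivative is $-\binom n2\sigma$, where
\[
\sigma=\binom n2^{-1}\sum_{t=1}^\nu t(1-\tau)^{t-1}\le1 .
\]
Under the weights $t/\binom n2$, the exponent $t-1$ has mean $2(\nu-1)/3$. The inequalities of Bernoulli and Jensen therefore give
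\[
\sigma\ge1-\frac{2(\nu-1)}{3m},\qquad\sigma\ge\e^{-2/3}>\frac12 .
\]
Applying part 1) to $g(j)-\Lambda j$ yields $\psi'/n\le m-\Lambda\nu\sigma/2$. For $m\le\Lambda\nu/4$ this is negative, by the second bound on $\sigma$. For $m\ge\Lambda\nu/4$ it is at most $m-m_0$, by the first. This proves part 2).

Under the assumptions of part 3), applying part 1) to $(\Lambda+2)j-g(j)$ yields $\psi'/n\ge m-(\Lambda+2)\nu/2$.

\subsection{Second Derivative}

We have
\[
h''=2\sum_{1\le s<t\le\nu}(\sfT^{s-1}\sfD\sfT^{t-s-1}\sfD\sfT^{\nu-t}g)(1).
\]
By \eqref{eq:D1}, the increments of $\sfD\sfT^{\nu-t}g$ are at most $\Lambda+2+(t-1)/\nu\le\Lambda+3$ in absolute value. So the term with indices $(s,t)$ is at most $s(\Lambda+3)$ in absolute value, and
\[
|h''|\le(\Lambda+3)\sum_{t=1}^\nu t(t-1)\le\frac{(\Lambda+3)n\nu^2}{3}.
\]
Since $\Lambda^2/16>(\Lambda+3)/3$ for $\Lambda\ge8$, we get $\psi''=-nm^2+h''<0$ whenever $m\ge\Lambda\nu/4$. Together with the bounds on $\psi'$, this shows that $\psi'$ has exactly one zero $1/\hat m$, that it changes sign there, and that $m_0\le\hat m\le(\Lambda+2)\nu/2$. This proves part 3).

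\section{Flat Inputs Above the Threshold}\label{app:converse}

We prove part 2) of Theorem~\ref{thm:threshold}. Throughout, $k$ is large, $n\ge(1+\epsilon)n_c(k)$ and $C=C(n,k)$. All $o(1)$ terms tend to zero as $k\to\infty$, uniformly in the other variables.

Suppose that a flat input is optimal. Averaging over permutations gives an optimal input $P_\pi$. If $\pi_m>0$, then $Q_\pi\ge\pi_mQ_{\pi^m}$ gives $C=i(u_{[m]};Q_\pi)\le F(m)-\log\pi_m$. Thus
\begin{equation}\label{eq:pim}
\pi_m\le\e^{F(m)-C}\qquad\text{for all }m.
\end{equation}
This is a version, for orbits, of the bound on the probability of a mass point in \cite{ZFBD}.

We also use
\begin{equation}\label{eq:Fup}
F(m)\le\min\left\{m\log k,\ n\log\frac km,\ \E_m[J]\log\frac{\e k}{m}\right\}.
\end{equation}
The first two bounds come from the input and output entropies. The third follows from \eqref{eq:Fm} and $(m)_j\ge(m/\e)^j$ for $j\le m$.

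Let $c=\min\{\log(1+\epsilon),\frac12\log2\}$. The next two subsections prove that
\begin{equation}\label{eq:claim}
F(m)\le n\log m-cn\qquad\text{whenever }m\ge2\text{ and }\pi_m>0 .
\end{equation}

\subsection{Small and Large Sizes}

If $m\ge2\sqrt k$, the second bound in \eqref{eq:Fup} gives $F(m)-n\log m\le-n\log4$.

If $2\le m\le n/5$, then $m/\log m\le(n/5)/\log(n/5)$ and $\log(n/5)\ge\frac25\log k$. So $F(m)\le m\log k\le\frac n2\log m$, and \eqref{eq:claim} follows.

\subsection{Intermediate Sizes}

Let $n/5<m<2\sqrt k$ and $\pi_m>0$. Put $\ell=\frac12\log k$. Then $n<10\sqrt k$, and $\log n$ and $\log m$ are both $(1+o(1))\ell$. The function $g=-\log q$ is finite on $[n]$ because $Q^\star$ is positive.

We first bound $\Delta g$ from below. Let $m_1=\lceil n\log k\rceil$. By \eqref{eq:EJ},
\[
C\ge F(m_1)\ge n\log\frac{k}{m_1}-\frac n2=(1-o(1))n\ell .
\]
So \eqref{eq:pim} and \eqref{eq:Fup} give $\pi_r\le(\sqrt\e/20)^n$ for $r>20m_1$. For $r\le n/5$ we have $F(r)\le\frac25n\ell$. For $n/5<r\le\nu$ we have $\E_r[J]\le\frac23n$, and hence $F(r)\le(\frac23+o(1))n\ell$.

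By \eqref{eq:pim}, the total mass of $\pi$ outside $[n,20m_1]$ is therefore $o(1)$. In particular, some $m_2\in[n,20m_1]$ has $\pi_{m_2}\ge1/(2k)$. For $j\le n$ and $r>20m_1$,
\[
\frac{\pi_rr^{-n}(r)_j}{\pi_{m_2}m_2^{-n}(m_2)_j}\le2k\,\pi_r\,\e^j\left(\frac{m_2}{r}\right)^{n-j}\le2k\,4^{-n}.
\]
It follows that $\bar m_j\le20m_1+2k^34^{-n}\le21m_1$. By \eqref{eq:incr},
\[
\Delta g\ge\Lambda:=\log\frac{k}{21m_1}=(1-o(1))\ell .
\]

Now $u_{[m]}$ maximizes $f_g$ on $\cX_k$, and it leaves more than $k-2\sqrt k$ symbols unused. If $m\le\nu$, then $w=\nu/(2m)\in[\frac12,\frac52]$ and $\Gamma_\Lambda(w)>0$. Lemma~\ref{lem:split} would then produce a better point of $\cX_k$.

Hence $m>\nu$. Since $\phi_g(m+1)\le\phi_g(m)$, part 2) of Lemma~\ref{lem:size} gives $m+1>m_0$. So $\lambda=2m/(n\ell)$ satisfies $1-o(1)\le\lambda\le2\sqrt\e$. By \eqref{eq:Fm} and \eqref{eq:EJ},
\[
\frac{F(m)}n\le\frac{\log\big(k/(m-n)\big)}{1+\nu/(2m)}=\log\frac km-\frac1\lambda+o(1).
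\]
Since $k/m^2=\e\,n_c(k)^2/(\lambda n)^2$, we obtain
\[
\frac{F(m)}{n}-\log m\le-2\log(1+\epsilon)+1-2\log\lambda-\frac1\lambda+o(1).
\]
The function $2\log\lambda+1/\lambda$ is increasing for $\lambda\ge\frac12$ and equals $1$ at $\lambda=1$. So the right side is at most $-2\log(1+\epsilon)+o(1)$. This proves \eqref{eq:claim}.

\subsection{Violation of the KKT Conditions}

By \eqref{eq:pim} and \eqref{eq:claim}, $\pi_mm^{-n}\le\e^{-C-cn}$ for all $m\ge2$. Also $\pi_1/k\le\e^{-C}$, because $F(1)=\log k$. From \eqref{eq:q} we get
\[
q_2\le k\,\e^{-C-cn},\qquad q_1\le2\,\e^{-C}.
\]
Choose $x=(1-\delta,\delta,0,\dots,0)$ with $H(x)=c/2$. Here $\delta\in(0,\frac12)$ depends only on $\epsilon$, so $J=2$ with probability $1-o(1)$. Since $\log k=o(n)$,
\[
i(x;Q_\pi)\ge C-\frac{cn}{2}-\log2+(1-o(1))(cn-\log k)>C .
\]
This contradicts Lemma~\ref{lem:KKT} and completes the proof of Theorem~\ref{thm:threshold}.

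\end{appendices}

\end{document}
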